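\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Bin}{B_{\operatorname{in}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[Logarithmic Hankel norm error bounds]{Logarithmic Hankel norm error bounds for model reduction of linear stochastic dynamics on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare two linear control systems on Hilbert spaces that are driven by multiplicative L\'evy noise, have bounded input, output and noise operators, and are exponentially stable in mean square. Becker, Hartmann, Redmann and Richter bounded the output error by the trace norm of the difference of the Hankel operators; their mean-square bound requires controls that are bounded in the random variable. We prove that the operator norm $\sigma$ of this difference suffices, up to a logarithm. Over all adapted square-integrable controls, the mean-square gain of the error is at most $5\sigma(1+\log^+(\kappa/\sigma))$, where $\kappa$ is an explicit functional of the impulse response of the error. The logarithm is necessary, and $5$ cannot be replaced by a number below $3/\pi$. The bound includes non-zero initial states and has a finite-horizon version that needs no stability. We apply it to the linear quadratic regulator and to a stochastic transport equation, for which it gives the exact order of the Galerkin error.
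\end{abstract}

\maketitle

\section{Introduction}

In this article, we study how well the output of a controlled linear stochastic system is reproduced by a second system of the same form. The typical application is model order reduction (MOR), where the first system is a stochastic partial differential equation, or a large discretization of one, and the second is a small surrogate used to compute a control. A useful error bound should then hold for feedback controls, which are random and usually unbounded. It should measure the error in the mean-square norm of the cost functional, and it should be computable from linear matrix equations.

Specifically, we consider
\begin{equation}\label{eq:sys}
\mathrm dZ_t=(AZ_t+Bu_t)\,\mathrm dt+\sum_{i=1}^dN_iZ_{t-}\,\mathrm dM^i_t,\qquad Z_0=\Bin v,
\end{equation}
with output $CZ_t$. Here $A$ generates a $C_0$-semigroup on a real separable Hilbert space $X$. The operators $N_i:X\to X$, $B:\RR^m\to X$ and $C:X\to\mathcal H$ are bounded, where $\mathcal H$ is another real separable Hilbert space, and $M$ is a centered square-integrable L\'evy process in $\RR^d$. The vector $v\in\RR^k$ parametrizes the admissible initial states.

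Let $\Delta(CZ)$ and $\Delta(H)$ be the differences of the outputs and of the Hankel operators of two such systems, both exponentially stable in mean square. For scalar noise, finite-dimensional $\mathcal H$ and isometric $\Bin$, the main error bound of Becker, Hartmann, Redmann and Richter \cite[Theorem 3]{BHRR} reads
\begin{equation}\label{eq:old}
\begin{split}
\|\Delta(CZ)\|_{L^2_tL^1_\omega}&\le\|\Delta(H)\|_{\TC}\big(|v|+2\|u\|_{L^2}\big),\\
\|\Delta(CZ)\|_{L^2}&\le\|\Delta(H)\|_{\TC}\big(|v|+2\|u\|_{L^2_tL^\infty_\omega}\big).
\end{split}
\end{equation}
The trace norm is the sum of all singular values of $\Delta(H)$. We show that the largest one, $\sigma:=\|\Delta(H)\|$, is enough up to a logarithm. Under the same stability assumption, Theorem \ref{theo:main} states that every adapted square-integrable control satisfies
\begin{equation}\label{eq:new}
\|\Delta(CZ)\|_{L^2}\le\sigma|v|+\min\Big\{2\|\Delta(H)\|_{\TC},\ 5\sigma\Big(1+\log^+\frac\kappa\sigma\Big)\Big\}\|u\|_{L^2}.
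\end{equation}
The number $\kappa$ is defined in \eqref{eq:kappa}. It can be bounded by the stability constants and the norms of the input and output operators, or by solving one more Lyapunov equation.

Both inequalities in \eqref{eq:old} follow from \eqref{eq:new}. The first entry of the minimum only requires adding an independence argument to the proof in \cite{BHRR}. The second entry is our main contribution. Its logarithm cannot be removed, and its constant cannot be lowered below $3/\pi$.

\subsection{Optimal control}
The linear quadratic regulator (LQR) problem for \eqref{eq:sys} is to minimize
\begin{equation}\label{eq:cost}
J(u):=\|CZ\|^2_{L^2(\Omega_\infty)}+\|u\|^2_{L^2(\Omega_\infty)}
\end{equation}
over adapted controls. A positive definite weight on $u$ can be absorbed into $B$. Neither line of \eqref{eq:old} relates the two norms in \eqref{eq:cost}. Accordingly, \cite[Proposition 5.1]{BHRR} measures the output in $L^2_tL^r_\omega$ with $r<2$, and compares optimal costs up to an error of order $\|\Delta(H)\|_{\TC}^{2/r-1}$. With \eqref{eq:new} we can treat $r=2$. We also obtain a bound on the distance between the optimal controls, and a quadratic bound on the loss from using the reduced optimal control in the full system.

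\subsection{Model order reduction}
We review the closest earlier results and explain where the difficulty in \eqref{eq:new} lies.

\subsubsection{Deterministic systems}
For a stable system without noise, the $L^2$ gain is at most twice the trace norm of the Hankel operator \cite{GCP}. In finite dimensions, repeated singular values need only be counted once \cite{G84}.

A logarithmic bound in terms of the operator norm follows in this case from a classical device, the dyadic splitting behind the Rademacher--Menshov theorem and the estimate for triangular truncation \cite{KP}. One cuts the region $\{s<t\}$, on which the kernel of the input-output map lives, into dyadic squares. On each square the kernel defines a compression of the Hankel operator. Hence the squares of any one size contribute at most $\|H\|$ together.

\subsubsection{Stochastic setting}
Balanced truncation (BT) based on the Lyapunov equations of \eqref{eq:sys} was developed in \cite{BD11,BR15}. Benner, Damm and Rodriguez Cruz showed that its $L^2$ gain error is not bounded by any fixed multiple of the sum of the discarded singular values \cite[Example I.3]{BDR}. In finite dimensions, such an a priori bound does hold for type II Gramians \cite[Theorem II.4]{BDR}, and Redmann extended it to non-zero initial states and controlled diffusion \cite{R24}. These results concern particular reduced models and require solving a matrix inequality. The exact gain is likewise characterized by a Riccati inequality \cite{HP}.

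Two kinds of bounds use only Lyapunov equations and apply to an arbitrary pair of stable systems. The $\mathcal H_2$-type bounds of \cite{BR15} and \cite[Proposition 2.3]{RF} control $\sup_t\E\|\Delta(CZ_t)\|$ rather than the output energy. The trace norm bounds were introduced by Becker and Hartmann \cite{BH19} and lead to \eqref{eq:old}. Like these, \eqref{eq:new} is an a posteriori bound: it does not assert that a given reduction method makes $\sigma$ small. We are not aware of an earlier bound on the mean-square gain in terms of $\sigma$ with only a logarithmic loss.

\subsubsection{Differences between the two settings}
The stochastic Hankel operator factors through deterministic states. The map from past controls to future outputs factors through random states, and it is not a compression of $H$. The dyadic argument therefore breaks down. In Subsection \ref{sec:tree} we construct systems whose Hankel singular values all equal one and whose gain is arbitrarily large.

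Instead of cutting the time axis at prescribed points, we cut the state by finite-rank projections acting on the space $L^2(\Omega,\mathcal F_t)$ of random variables. The projections are chosen backwards in time and depend on the control. Their construction is modeled on Cuculescu's noncommutative stopping times \cite{Cu}; see \cite{Ra} for the use of such projections at several levels. As in the John--Nirenberg lemma \cite{JN}, their total size decreases geometrically from one level to the next, which produces the logarithm.

\subsection{Outline}
Section \ref{sec:nut} introduces the flow, the Hankel operator and the error system. Section \ref{sec:imp} contains the central estimate, for controls that consist of finitely many impulses. The error bounds are proved in Section \ref{sec:main} and applied to the LQR problem in Section \ref{sec:oct}. The three examples of Section \ref{sec:ex} address their sharpness.

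\subsection{Further notation}
We write $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\TC}$ for the operator, Hilbert--Schmidt and trace norms; the last may be infinite. For $x\in X$, the operator $xx^*$ maps $y$ to $\langle x,y\rangle x$. The Euclidean norm is $|\cdot|$, and $e_i$ are the standard unit vectors. We set $\log^+:=\max\{\log,0\}$, and likewise for the binary logarithm $\log_2$. Expressions of the form $\sigma\log^+(a/\sigma^p)$ are read as $0$ when $\sigma=0$.

The filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfies the usual conditions. The process $M$ is adapted, and its increments after time $s$ are independent of $\mathcal F_s$. For $T\in(0,\infty]$ we put $\Omega_T:=\Omega\times(0,T)$, so that
\[
\|f\|_{L^2(\Omega_T)}^2=\E\int_0^T\|f_t\|^2\,\mathrm dt.
\]
The subspace of progressively measurable processes is $L^2_{\ad}(\Omega_T)$. In $L^2_tL^q_\omega$, the $L^q(\Omega)$ norm is taken first. Quantities of the second system carry a tilde, and $\Delta(\Xi):=\Xi-\widetilde\Xi$.

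\section{The error system in a nutshell}\label{sec:nut}

For $z\in L^2(\Omega,\mathcal F_s,X)$ and $t\ge s$, let $\Phi_{t,s}z$ be the mild solution at time $t$ of the uncontrolled equation started from $z$ at time $s$. We abbreviate $\Phi_t:=\Phi_{t,0}$. We use the following standard facts, which come from the Picard iteration, uniqueness of mild solutions and the stochastic Fubini theorem; see \cite[Chapter 9]{PZ}, \cite[Section 5]{BH19} and \cite[Section 4]{BHRR}.
\begin{itemize}
\item[(F1)] The linear maps $\Phi_{t,s}:L^2(\Omega,\mathcal F_s,X)\to L^2(\Omega,\mathcal F_t,X)$ are bounded, uniformly for bounded $t-s$. They satisfy $\Phi_{s,s}=I$ and $\Phi_{t,r}\Phi_{r,s}=\Phi_{t,s}$, and $t\mapsto\Phi_{t,s}z$ is continuous in mean square.
\item[(F2)] Let $\mathcal G_{t,s}$ be the completed $\sigma$-algebra generated by the increments of $M$ on $[s,t]$. For $x\in X$, the vector $\Phi_{t,s}x$ is $\mathcal G_{t,s}$-measurable and has the law of $\Phi_{t-s}x$. For scalar $\zeta\in L^2(\Omega,\mathcal F_s)$, one has $\Phi_{t,s}(\zeta x)=\zeta\,\Phi_{t,s}x$.
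\item[(F3)] For $u\in L^2_{\ad}$, the output of \eqref{eq:sys} is
\[
CZ_t=C\Phi_t\Bin v+(\LL u)_t,\qquad(\LL u)_t:=\int_0^tC\Phi_{t,s}Bu_s\,\mathrm ds.
\]
\end{itemize}
We allow random initial states, so $\Bin$ is any linear map from $\RR^k$ to $L^2(\Omega,\mathcal F_0,X)$. On an infinite time horizon we impose the stability condition of \cite{BHRR}.

\begin{ass}[Mean-square stability]\label{ass:stab}
There are $\gamma,c>0$ such that $\E\|\Phi_tx\|^2\le\gamma e^{-ct}\|x\|^2$ for all $x\in X$ and $t\ge0$.
\end{ass}

Let $\Phi_tB$ be the random operator with columns $\Phi_tBe_i$. We define positive operators $G(t)$ and $\Sigma(t)$ on $X$, and a function $h\ge0$, by
\begin{gather*}
\langle x,G(t)x\rangle:=\E\|C\Phi_tx\|^2,\qquad\Sigma(t):=\E\big[(\Phi_tB)(\Phi_tB)^*\big],\\
h(t)^2:=\E\|C\Phi_tB\|_{\HS}^2=\tr\big(B^*G(t)B\big).
\end{gather*}
By (F1), $h$ is continuous and $\Sigma$ is continuous in trace norm. Moreover,
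\begin{equation}\label{eq:indep}
\E\|C\Phi_{t,s}z\|^2=\E\langle z,G(t-s)z\rangle\qquad\text{for all }z\in L^2(\Omega,\mathcal F_s,X).
\end{equation}
For finite sums $z=\sum\zeta_ix_i$ this follows from (F2) and independence, and such sums are dense.

\begin{defi}[Gramians and Hankel operator]\label{defi:H}
Let $T<\infty$, or let $T=\infty$ and suppose that Assumption \ref{ass:stab} holds. The Gramians are the weak integrals
\[
\mathscr O_T:=\int_0^TG(t)\,\mathrm dt,\qquad\mathscr P_T:=\int_0^T\Sigma(t)\,\mathrm dt.
\]
The Hankel operator $H_T:L^2(\Omega_T,\RR^m)\oplus\RR^k\to L^2(\Omega_T,\mathcal H)$ is
\[
\big(H_T(f,v)\big)_t:=C\Phi_t(R_Tf+\Bin v),\qquad R_Tf:=\E\int_0^T(\Phi_sB)f_s\,\mathrm ds.
\]
The index is omitted when $T=\infty$.
\end{defi}

For $T=\infty$ this is the operator of \cite[Definition 4.1]{BHRR}. Since $R_TR_T^*=\mathscr P_T$, restricting $H_T$ to each of the two summands gives
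\begin{equation}\label{eq:restrict}
\|\mathscr O_T^{1/2}\mathscr P_T\mathscr O_T^{1/2}\|\le\|H_T\|^2,\qquad\|C\Phi_\bullet\Bin v\|_{L^2(\Omega_T)}\le\|H_T\|\,|v|.
\end{equation}
For positive operators $P$ and $Q$, the number $\|Q^{1/2}PQ^{1/2}\|=\|P^{1/2}QP^{1/2}\|$ is nondecreasing in both. We will use this without further comment.

By \emph{two systems} we always mean systems of the form \eqref{eq:sys} with the same $M$, $u$, $v$ and $\mathcal H$. This includes systems driven by independent processes, which can be treated as different components of $M$. The \emph{error system} has state space $X\oplus\widetilde X$ and coefficients
\begin{gather*}
\widehat A=\begin{pmatrix}A&0\\0&\widetilde A\end{pmatrix},\qquad
\widehat N_i=\begin{pmatrix}N_i&0\\0&\widetilde N_i\end{pmatrix},\\
\widehat B=\begin{pmatrix}B\\\widetilde B\end{pmatrix},\qquad
\widehat B_{\operatorname{in}}=\begin{pmatrix}\Bin\\\widetilde B_{\operatorname{in}}\end{pmatrix},\qquad
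\widehat C=\begin{pmatrix}C&-\widetilde C\end{pmatrix}.
\end{gather*}
Its output is $\Delta(CZ)$ and its Hankel operator is $\Delta(H_T)$. It satisfies Assumption \ref{ass:stab} if both systems do. When two systems are compared, $h$ refers to the error system, that is, $h(t)^2=\E\|\Delta(C\Phi_tB)\|_{\HS}^2$. We set
\begin{equation}\label{eq:kappa}
\kappa:=\Big(\int_0^\infty h(t)^2\,\mathrm dt\ \int_0^\infty t\,h(t)\,\mathrm dt\Big)^{1/3}.
\end{equation}
If both systems satisfy Assumption \ref{ass:stab} with constants $\gamma$ and $c$, then
\begin{equation}\label{eq:kappa1}
\kappa\le\frac{2\sqrt\gamma}{c}\big(\|C\|\|B\|_{\HS}+\|\widetilde C\|\|\widetilde B\|_{\HS}\big).
\end{equation}
For $0<a<c$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:kappa2}
\kappa^2\le\frac{2^{1/3}}a\int_0^\infty e^{at}h(t)^2\,\mathrm dt=\frac{2^{1/3}}a\tr\big(\widehat B^*\widehat{\mathscr O}^{(a)}\widehat B\big),
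\end{equation}
where $\widehat{\mathscr O}^{(a)}$ is the Gramian $\mathscr O$ of the error system with $\widehat A$ replaced by $\widehat A+a/2$.

For a stable finite-dimensional system, with $q_{ij}:=\E(M_1^iM_1^j)$, the Gramians are the unique solutions of
\begin{equation}\label{eq:lyap}
\begin{split}
A^*\mathscr O+\mathscr OA+\sum_{i,j}q_{ij}N_i^*\mathscr ON_j+C^*C&=0,\\
A\mathscr P+\mathscr PA^*+\sum_{i,j}q_{ij}N_i\mathscr PN_j^*+BB^*&=0;
\end{split}
\end{equation}
see \cite{BD11,BR15}. For deterministic initial states, \eqref{eq:new} is thus evaluated as follows.
\begin{itemize}
\item Solve \eqref{eq:lyap} for the error system. Then $\sigma^2$ is the largest eigenvalue of $\widehat{\mathscr O}(\widehat{\mathscr P}+\widehat B_{\operatorname{in}}\widehat B_{\operatorname{in}}^*)$.
\item Estimate $\kappa$ by \eqref{eq:kappa1} or \eqref{eq:kappa2}.
\item Upper bounds for $\sigma$ and $\kappa$ suffice, since $\sigma(1+\log^+(\kappa/\sigma))$ is nondecreasing in both variables.
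\end{itemize}

\section{Impulse-controlled systems}\label{sec:imp}

In this section we consider one system on a finite horizon $T$, without assuming stability. Fix times $0\le t_1\le\dots\le t_n\le t_{n+1}:=T$, vectors $b_j\in X$, and scalar random variables $u_j\in\mathcal K_j:=L^2(\Omega,\mathcal F_{t_j})$. Our aim is to estimate the output
\begin{equation}\label{eq:y}
y_t:=\sum_{j:\,t_j\le t}C\Phi_{t,t_j}(u_jb_j),\qquad0\le t<T.
\end{equation}
The Gramians at the $j$-th impulse are
\[
Q_j:=\mathscr O_{T-t_j},\qquad P_j:=\sum_{i\le j}\E\big[(\Phi_{t_j-t_i}b_i)(\Phi_{t_j-t_i}b_i)^*\big],
\]
and throughout the section $\varepsilon>0$ is a number such that
\begin{equation}\label{eq:eps}
\|Q_j^{1/2}P_jQ_j^{1/2}\|\le\varepsilon^2\qquad\text{for }j=1,\dots,n.
\end{equation}

We identify $L^2(\Omega,\mathcal F_{t_j},X)$ with $\mathcal K_j\otimes X$ and equip it with the seminorm given by
\begin{equation}\label{eq:semi}
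|z|_j^2:=\|(I\otimes Q_j^{1/2})z\|^2\overset{\eqref{eq:indep}}=\int_{t_j}^T\E\|C\Phi_{t,t_j}z\|^2\,\mathrm dt.
\end{equation}
An operator $D$ on $\mathcal K_j$ acts on this space as $D\otimes I$. It need not be a multiplication operator. Since it commutes with $I\otimes Q_j$, orthogonal projections on $\mathcal K_j$ remain orthogonal for $|\cdot|_j$.

For $2\le j\le n$ let $\Psi_j:=\Phi_{t_j,t_{j-1}}$. In the recursions below, terms containing $\Psi_1$ are zero by convention. Choose an orthonormal basis $(\varphi_{j,\alpha})_\alpha$ of the separable space $L^2(\Omega,\mathcal G_{t_j,t_{j-1}})$ and put
\[
S_{j,\alpha}\zeta:=\varphi_{j,\alpha}\zeta,\qquad F_{j,\alpha}x:=\E(\varphi_{j,\alpha}\Psi_jx).
\]
By independence, the $S_{j,\alpha}:\mathcal K_{j-1}\to\mathcal K_j$ are isometries with mutually orthogonal ranges. By (F2),
\begin{equation}\label{eq:tensor}
\Psi_j=\sum_\alpha S_{j,\alpha}\otimes F_{j,\alpha}
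\end{equation}
on elementary tensors. Each partial sum equals $\Psi_j$ followed by an orthogonal projection. The partial sums are therefore uniformly bounded, and they converge strongly on the whole space.

For a positive trace class operator $\rho$ on $\mathcal K_j$, we define a positive operator on $\mathcal K_{j-1}$ by $\mathcal T_j(\rho):=\sum_\alpha S_{j,\alpha}^*\rho S_{j,\alpha}$. Since $\sum_\alpha S_{j,\alpha}S_{j,\alpha}^*\le I$,
\begin{equation}\label{eq:trace}
\tr\mathcal T_j(\rho)\le\tr\rho.
\end{equation}

The first lemma shows what \eqref{eq:eps} says about a random state, even if that state is modified after every impulse.

\begin{lemm}[Weighted reachability estimate]\label{lemm:reach}
For each $j$, let $D_j$ be a self-adjoint contraction and $V_j$ a positive finite-rank operator on $\mathcal K_j$. Define
\begin{equation}\label{eq:rho}
\rho_n:=V_n,\qquad\rho_j:=D_j\mathcal T_{j+1}(\rho_{j+1})D_j+V_j\quad(j<n),
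\end{equation}
and $w_j:=\Psi_jD_{j-1}w_{j-1}+u_jb_j$. Then
\[
\sum_{j=1}^n|V_j^{1/2}w_j|_j^2\le\varepsilon^2\sum_{j=1}^n\langle u_j,\rho_ju_j\rangle_{\mathcal K_j}.
\]
\end{lemm}

\begin{proof}
For $i\le j$ and a multi-index $\boldsymbol\alpha=(\alpha_{i+1},\dots,\alpha_j)$, set
\[
\zeta_{j,i,\boldsymbol\alpha}:=(S_{j,\alpha_j}D_{j-1})\cdots(S_{i+1,\alpha_{i+1}}D_i)u_i,\qquad
a_{j,i,\boldsymbol\alpha}:=F_{j,\alpha_j}\cdots F_{i+1,\alpha_{i+1}}b_i.
\]
For $i=j$ these are $u_j$ and $b_j$. Iterating \eqref{eq:tensor} gives
\[
w_j=\sum_{i\le j}\sum_{\boldsymbol\alpha}\zeta_{j,i,\boldsymbol\alpha}\otimes a_{j,i,\boldsymbol\alpha},\qquad
\Phi_{t_j,t_i}b_i=\sum_{\boldsymbol\alpha}(\varphi_{j,\alpha_j}\cdots\varphi_{i+1,\alpha_{i+1}})\otimes a_{j,i,\boldsymbol\alpha}.
\]
Both series are limits of the finite sums obtained by truncating \eqref{eq:tensor}. The products of basis functions in the second series are orthonormal, and hence $P_j=\sum_{i,\boldsymbol\alpha}a_{j,i,\boldsymbol\alpha}a_{j,i,\boldsymbol\alpha}^*$.

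Let $\Gamma_j:\ell^2\to X$ send the unit vector with index $(i,\boldsymbol\alpha)$ to $Q_j^{1/2}a_{j,i,\boldsymbol\alpha}$. Then $\Gamma_j\Gamma_j^*=Q_j^{1/2}P_jQ_j^{1/2}$, so $\|I\otimes\Gamma_j\|\le\varepsilon$ by \eqref{eq:eps}. Applying $I\otimes\Gamma_j$ to the truncated sums and passing to the limit, we obtain
\[
|V_j^{1/2}w_j|_j^2\le\varepsilon^2\sum_{i\le j}\sum_{\boldsymbol\alpha}\langle\zeta_{j,i,\boldsymbol\alpha},V_j\zeta_{j,i,\boldsymbol\alpha}\rangle.
\]
On the other hand, iterating \eqref{eq:rho} gives
\[
\langle u_i,\rho_iu_i\rangle=\sum_{j\ge i}\sum_{\boldsymbol\alpha}\langle\zeta_{j,i,\boldsymbol\alpha},V_j\zeta_{j,i,\boldsymbol\alpha}\rangle.
\]
The claim follows by summing the previous inequality over $j$.
\end{proof}

We next choose the $D_j$ so that the weights $\rho_j$ stay bounded. Whatever is cut off at one level becomes the source term $V_j$ of the next level.

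\begin{lemm}[Stopping projections]\label{lemm:stop}
Let $\theta_1,\dots,\theta_n\in(0,1]$, and let $L\ge1$ be an integer with $\sum_j\theta_j\le8^L$. For each $j$ there are mutually orthogonal finite-rank projections $E_j^1,\dots,E_j^L$ on $\mathcal K_j$ with the following properties. For $1\le\ell\le L$ put
\[
D_j^\ell:=I-\sum_{p>\ell}E_j^p,\qquad V_j^1:=\theta_jE_j^1,\qquad V_j^\ell:=E_j^\ell\quad(\ell\ge2),
\]
and let $\rho_j^\ell$ be defined by \eqref{eq:rho} from $(D_j^\ell,V_j^\ell)_j$. Then
\begin{equation}\label{eq:stop}
D_j^1u_j=E_j^1u_j\qquad\text{and}\qquad\|\rho_j^\ell\|\le9\quad\text{for all }j,\ell.
\end{equation}
\end{lemm}

\begin{proof}
We proceed backwards in $j$. Suppose that all projections with time index larger than $j$ have been chosen. Then the positive trace class operators
\[
\pi_j^\ell:=\mathcal T_{j+1}(\rho_{j+1}^\ell)\quad(j<n),\qquad\pi_n^\ell:=0,
\]
are known for every $\ell$. Starting from $D_j^L=I$, define for $\ell=L-1,\dots,1$
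\[
E_j^{\ell+1}:=\mathbf 1_{(8,\infty)}\big(D_j^{\ell+1}\pi_j^\ell D_j^{\ell+1}\big),\qquad D_j^\ell:=D_j^{\ell+1}-E_j^{\ell+1}.
\]
The spectral projection $E_j^{\ell+1}$ has finite rank and satisfies $E_j^{\ell+1}\le D_j^{\ell+1}$, so $D_j^\ell$ is again a projection. Finally, let $E_j^1$ be the projection onto the span of $D_j^1u_j$. It has rank at most one and satisfies $E_j^1\le D_j^1$. The $E_j^\ell$ are therefore mutually orthogonal, and $E_j^1u_j=E_j^1D_j^1u_j=D_j^1u_j$.

Let $\ell<L$. The operator $D_j^\ell\pi_j^\ell D_j^\ell$ is obtained from $D_j^{\ell+1}\pi_j^\ell D_j^{\ell+1}$ by replacing all eigenvalues larger than $8$ with zero. It follows that $\|\rho_j^\ell\|\le8+\|V_j^\ell\|\le9$. It also follows, with $\rho_{n+1}^\ell:=0$, that
\[
\tr\rho_j^\ell\le\tr\pi_j^\ell-8\tr E_j^{\ell+1}+\tr V_j^\ell
\overset{\eqref{eq:trace}}\le\tr\rho_{j+1}^\ell-8\tr V_j^{\ell+1}+\tr V_j^\ell.
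\]
We sum over $j$ and use $\tr\rho_1^\ell\ge0$ to find
\[
8\sum_j\tr V_j^{\ell+1}\le\sum_j\tr V_j^\ell.
\]
Hence $\sum_j\tr V_j^L\le8^{1-L}\sum_j\theta_j\le8$. At the top level, \eqref{eq:trace} now gives $\|\rho_j^L\|\le\tr\rho_j^L\le\sum_i\tr V_i^L\le8$.
\end{proof}

The two lemmas combine to give the estimate on which the rest of the article is based.

\begin{prop}[Impulse bound]\label{prop:imp}
Assume \eqref{eq:eps} and let $\Theta:=\varepsilon^{-2}\sum_j\langle b_j,Q_jb_j\rangle$. Then the output \eqref{eq:y} satisfies
\[
\|y\|_{L^2(\Omega_T)}\le\varepsilon\,(4+\log_2^+\Theta)\Big(\sum_{j=1}^n\E\,u_j^2\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
Put $\theta_j:=\varepsilon^{-2}\langle b_j,Q_jb_j\rangle$. Since $b_jb_j^*\le P_j$, we have $\theta_j\le1$. By \eqref{eq:semi}, an impulse with $\theta_j=0$ does not contribute to $y$, and deleting it preserves \eqref{eq:eps}. We may thus assume that all $\theta_j$ are positive.

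Apply Lemma \ref{lemm:stop} with $L:=\max\{1,\lceil\log_8\Theta\rceil\}$ and set $D_j^0:=D_j^1-V_j^1$. Then
\begin{equation}\label{eq:diff}
D_j^\ell-D_j^{\ell-1}=V_j^\ell\qquad\text{for }1\le\ell\le L.
\end{equation}
For $0\le\ell\le L$ we define modified states by
\[
w_j^\ell:=\Psi_jx_{j-1}^\ell+u_jb_j,\qquad x_j^\ell:=D_j^\ell w_j^\ell.
\]

To any sequence $z=(z_j)$ with $z_j\in\mathcal K_j\otimes X$ we associate an output $\mathcal Yz$. It is zero before $t_1$ and equals $C\Phi_{t,t_j}z_j$ for $t\in[t_j,t_{j+1})$. The map $\mathcal Y$ is linear, and $y=\mathcal Yx^L$ because $D_j^L=I$. By \eqref{eq:semi}, the energy of $\mathcal Yz$ on $[t_j,t_{j+1})$ is $|z_j|_j^2-|\Psi_{j+1}z_j|_{j+1}^2$ for $j<n$, and $|z_n|_n^2$ for $j=n$. Therefore
\begin{equation}\label{eq:energy}
\|\mathcal Yz\|_{L^2(\Omega_T)}^2=\sum_{j=1}^n\big(|z_j|_j^2-|\Psi_jz_{j-1}|_j^2\big).
\end{equation}

We claim that, for $1\le\ell\le L$ and arbitrary $g_j\in\mathcal K_j\otimes X$, the solution of $z_j=D_j^{\ell-1}\Psi_jz_{j-1}+V_j^\ell g_j$ satisfies
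\begin{equation}\label{eq:diss}
\|\mathcal Yz\|_{L^2(\Omega_T)}^2\le\sum_j|(V_j^\ell)^{1/2}g_j|_j^2.
\end{equation}
To see this, write $V_j^\ell=\theta E$ with $E=E_j^\ell$ and $\theta\in(0,1]$, and let $a:=\Psi_jz_{j-1}$. By \eqref{eq:diff},
\[
z_j=(D_j^\ell-E)a+E\big((1-\theta)a+\theta g_j\big).
\]
The projections $D_j^\ell-E$ and $E$ are mutually orthogonal. Convexity of the square then yields
\[
|z_j|_j^2\le|(D_j^\ell-E)a|_j^2+(1-\theta)|Ea|_j^2+\theta|Eg_j|_j^2\le|a|_j^2+|(V_j^\ell)^{1/2}g_j|_j^2,
\]
and \eqref{eq:diss} follows from \eqref{eq:energy}.

We apply the claim twice. First, by \eqref{eq:diff}, the difference $z=x^\ell-x^{\ell-1}$ solves the recursion with $g_j=w_j^\ell$. Hence
\[
\|\mathcal Y(x^\ell-x^{\ell-1})\|^2
\overset{(1)}\le\sum_j|(V_j^\ell)^{1/2}w_j^\ell|_j^2
\overset{(2)}\le\varepsilon^2\sum_j\langle u_j,\rho_j^\ell u_j\rangle
\overset{(3)}\le9\varepsilon^2\sum_j\E\,u_j^2,
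\]
where (1) is \eqref{eq:diss}, (2) is Lemma \ref{lemm:reach}, and (3) is \eqref{eq:stop}.

Second, \eqref{eq:stop} gives $D_j^0u_j=(1-\theta_j)E_j^1u_j$. Thus $z=x^0$ solves the recursion with $\ell=1$ and $g_j=\theta_j^{-1}(1-\theta_j)u_jb_j$, and
\[
\|\mathcal Yx^0\|^2\le\sum_j\theta_j^{-1}\langle b_j,Q_jb_j\rangle\,\E\,u_j^2=\varepsilon^2\sum_j\E\,u_j^2.
\]

The triangle inequality now gives $\|y\|\le\varepsilon(1+3L)(\sum_j\E\,u_j^2)^{1/2}$. This proves the proposition, because $3L\le3+\log_2^+\Theta$.
\end{proof}

\section{Linear systems with multiplicative noise}\label{sec:main}

We now return to square-integrable controls. The following lemma contains the elementary part of the argument. Its second inequality is known for finite-dimensional outputs \cite[Lemma 4.3]{BHRR}. The idea of compressing $H$ to diagonal blocks goes back to \cite{GCP,BH19}; we include a short proof in the present generality.

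\begin{lemm}\label{lemm:conv}
Let $\chi:[0,\infty)\to[0,1]$ be measurable and $T\in(0,\infty]$. Then every $u\in L^2_{\ad}(\Omega_T,\RR^m)$ satisfies
\begin{equation}\label{eq:conv}
\Big\|\int_0^t\chi(t-s)C\Phi_{t,s}Bu_s\,\mathrm ds\Big\|_{L^2(\Omega_T)}\le\|\chi h\|_{L^1(0,T)}\|u\|_{L^2(\Omega_T)}.
\end{equation}
Under Assumption \ref{ass:stab}, one also has $\|h\|_{L^1(0,\infty)}\le2\|H\|_{\TC}$.
\end{lemm}

\begin{proof}
Since $u_s$ is $\mathcal F_s$-measurable, \eqref{eq:indep} gives
\[
\E\|C\Phi_{t,s}Bu_s\|^2=\E\langle u_s,B^*G(t-s)Bu_s\rangle\le h(t-s)^2\,\E|u_s|^2.
\]
Minkowski's inequality in $L^2(\Omega)$ and Young's inequality in time yield \eqref{eq:conv}.

For $\tau>0$ and $l\ge0$ let $I_l:=[l\tau,(l+1)\tau)$. Let $H^{(l)}$ be the compression of $f\mapsto H(f,0)$ to inputs and outputs supported in $\Omega\times I_l$. By \eqref{eq:indep} and (F1), $\tr(G(t)\Sigma(s))=h(t+s)^2$, and so
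\[
\|H^{(l)}\|_{\HS}^2=\int_{I_l}\int_{I_l}h(t+s)^2\,\mathrm ds\,\mathrm dt.
\]
Passing to the block diagonal does not increase the trace norm. Hence
\[
\|H\|_{\TC}\ge\sum_l\|H^{(l)}\|_{\HS}\ge\sum_l\tau\min_{[2l\tau,\,2(l+1)\tau]}h.
\]
The right-hand side is half a lower Riemann sum of the continuous function $h\ge0$. Letting $\tau\to0$ finishes the proof.
\end{proof}

\subsection{Error bounds}
The number of impulses does not appear in Proposition \ref{prop:imp}. This allows us to pass to continuous time.

\begin{theo}[Error bound on a finite horizon]\label{theo:finite}
Consider two systems of the form \eqref{eq:sys}, not necessarily stable. Let $T<\infty$, and let $\varepsilon>0$ satisfy $\|\Delta(H_T)\|\le\varepsilon$. Then, for all $v\in\RR^k$ and $u\in L^2_{\ad}(\Omega_T,\RR^m)$,
\[
\|\Delta(CZ)\|_{L^2(\Omega_T)}\le\varepsilon|v|+\varepsilon\Big(4+\log_2^+\frac{T\|h\|^2_{L^2(0,T)}}{\varepsilon^2}\Big)\|u\|_{L^2(\Omega_T)}.
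\]
\end{theo}

\begin{proof}
We work with the error system and omit the hats. By (F3) and \eqref{eq:restrict}, it suffices to estimate $\LL u$. The operator $\LL$ is bounded on $L^2_{\ad}(\Omega_T)$ by \eqref{eq:conv}. By density, we may therefore assume that $s\mapsto u_s$ is continuous in mean square on $[0,T]$.

For $\nu\in\mathbb N$ let $\tau:=T/\nu$. At each time $l\tau$ with $0\le l<\nu$ we place $m$ consecutive impulses, with vectors $\sqrt\tau Be_i$ and amplitudes $\sqrt\tau\langle u_{l\tau},e_i\rangle$ for $i=1,\dots,m$. The output \eqref{eq:y} is then
\[
y_t^{(\nu)}=\tau\sum_{l\tau\le t}C\Phi_{t,l\tau}Bu_{l\tau},
\]
and the sum of the second moments of the amplitudes tends to $\|u\|^2_{L^2(\Omega_T)}$.

For $s\le s'\le t$ we have
\[
\Phi_{t,s}Bu_s-\Phi_{t,s'}Bu_{s'}=\Phi_{t,s'}\big(\Phi_{s',s}Bu_s-Bu_{s'}\big),
\]
and (F2) gives
\[
\|\Phi_{s',s}Bu_s-Bu_s\|_{L^2(\Omega)}\le\|u_s\|_{L^2(\Omega)}\sum_{i=1}^m\|\Phi_{s'-s}Be_i-Be_i\|_{L^2(\Omega)}.
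\]
By (F1), the map $s\mapsto\Phi_{t,s}Bu_s$ is thus continuous in mean square, with a modulus of continuity independent of $t\le T$. It follows that $y^{(\nu)}\to\LL u$ in $L^2(\Omega_T)$.

It remains to check \eqref{eq:eps}. For every impulse,
\[
Q_j\le\mathscr O_T,\qquad P_j\le\tau\sum_{l=0}^{\nu-1}\Sigma(l\tau),
\]
and the last sum converges to $\mathscr P_T$ in trace norm. By \eqref{eq:restrict}, any fixed $\varepsilon'>\varepsilon$ satisfies \eqref{eq:eps} once $\nu$ is large. Moreover,
\[
\sum_j\langle b_j,Q_jb_j\rangle\le\nu\tau\tr(B^*\mathscr O_TB)=T\|h\|_{L^2(0,T)}^2.
\]
We apply Proposition \ref{prop:imp} with $\varepsilon'$, let $\nu\to\infty$, and then let $\varepsilon'\downarrow\varepsilon$.
\end{proof}

For stable systems, the horizon can be removed by averaging over time windows. This gives our main result.

\begin{theo}[Error bound]\label{theo:main}
Consider two systems of the form \eqref{eq:sys} that satisfy Assumption \ref{ass:stab}. Let $\sigma:=\|\Delta(H)\|$, let $\kappa$ be given by \eqref{eq:kappa}, and put
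\begin{equation}\label{eq:delta}
\delta:=\min\Big\{2\|\Delta(H)\|_{\TC},\ 5\sigma\Big(1+\log^+\frac\kappa\sigma\Big)\Big\}.
\end{equation}
Then, for all $v\in\RR^k$ and $u\in L^2_{\ad}(\Omega_\infty,\RR^m)$,
\[
\|\Delta(CZ)\|_{L^2(\Omega_\infty)}\le\sigma|v|+\delta\,\|u\|_{L^2(\Omega_\infty)}.
\]
\end{theo}

\begin{proof}
We again work with the error system. By (F3) and \eqref{eq:restrict}, we must show that $\|\LL\|\le\delta$. Lemma \ref{lemm:conv} with $\chi=1$ gives the first entry of the minimum. For the second, let $\mu:=\int_0^\infty th(t)\,\mathrm dt$. If $\mu=0$, then $\LL=0$. Otherwise fix $\varepsilon>\sigma$ and set $T:=\mu/\varepsilon$.

For $a\in[0,T)$, the points of $a+T\mathbb Z$ divide $[0,\infty)$ into intervals of length at most $T$. Let $\lfloor t\rfloor_a$ be the left endpoint of the interval that contains $t$, and define
\[
(\LL_au)_t:=\int_{\lfloor t\rfloor_a}^tC\Phi_{t,s}Bu_s\,\mathrm ds.
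\]
On each interval, this is the output of the system restarted from zero, with shifted noise and filtration. The shift changes neither $h$ nor the Gramians. With $\Bin=0$, the Hankel operator of the restarted system on the horizon $T$ has norm $\|\mathscr O_T^{1/2}\mathscr P_T\mathscr O_T^{1/2}\|^{1/2}\le\sigma$. We apply Theorem \ref{theo:finite} on each interval and add the squares. Since $T\|h\|^2_{L^2(0,\infty)}/\varepsilon^2=\kappa^3/\varepsilon^3$, this gives
\[
\|\LL_a\|\le\varepsilon\big(4+3\log_2^+(\kappa/\varepsilon)\big).
\]

If $a$ is uniformly distributed on $[0,T)$, two times $s\le t$ lie in different intervals with probability $\chi(t-s)$, where $\chi(r):=\min\{1,r/T\}$. By Fubini's theorem,
\[
(\LL u)_t=\frac1T\int_0^T(\LL_au)_t\,\mathrm da+\int_0^t\chi(t-s)C\Phi_{t,s}Bu_s\,\mathrm ds.
\]
By \eqref{eq:conv}, the last term has norm at most $(\mu/T)\|u\|=\varepsilon\|u\|$. Therefore
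\[
\|\LL\|\le\varepsilon\big(5+3\log_2^+(\kappa/\varepsilon)\big)\le5\varepsilon\big(1+\log^+(\kappa/\varepsilon)\big),
\]
because $3/\log2<5$. Letting $\varepsilon\downarrow\sigma$ completes the proof.
\end{proof}

\begin{rem}
Since $\|\cdot\|_{L^2_tL^1_\omega}\le\|\cdot\|_{L^2}\le\|\cdot\|_{L^2_tL^\infty_\omega}$ and $\sigma\le\|\Delta(H)\|_{\TC}$, Theorem \ref{theo:main} contains both bounds in \eqref{eq:old} with the same constants. The number $\delta$ is finite even if $\Delta(H)$ is not of trace class.
\end{rem}

The trace norm can also be replaced in the bound for additive noise \cite[Theorem 2]{BHRR}.

\begin{corr}[Ornstein--Uhlenbeck processes]
Consider two systems
\[
\mathrm dZ_t=(AZ_t+Bu_t)\,\mathrm dt+K\,\mathrm dM_t,\qquad Z_0=\Bin v,
\]
with exponentially stable semigroups, linear maps $K$ on $\RR^d$, and the same $M$, $u$ and $v$. Let $H^{\operatorname{ou}}$ be the operator of Definition \ref{defi:H} with $N_i=0$ and with $\Bin$ replaced by $\big(K\,\E(M_1M_1^*)^{1/2},\Bin\big)$. Define $\sigma$ and $\delta$ from $\Delta(H^{\operatorname{ou}})$ as in Theorem \ref{theo:main}. Then, for $T<\infty$ and $u\in L^2_{\ad}(\Omega_T,\RR^m)$,
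\[
\|\Delta(CZ)\|_{L^2(\Omega_T)}\le\sqrt T\min\big\{\sqrt d\,\sigma,\|\Delta(H^{\operatorname{ou}})\|_{\HS}\big\}+\sigma|v|+\delta\|u\|_{L^2(\Omega_T)}.
\]
\end{corr}

\begin{proof}
Theorem \ref{theo:main} bounds the contributions of $v$ and $u$. By It\^o's isometry, the contribution of the noise has, at each time, second moment at most $\sum_{i=1}^d\|\Delta(H^{\operatorname{ou}})(0,e_i,0)\|^2$. This sum is bounded both by $d\sigma^2$ and by $\|\Delta(H^{\operatorname{ou}})\|_{\HS}^2$.
\end{proof}

\section{Optimal control theory}\label{sec:oct}

Theorem \ref{theo:main} involves exactly the norms in the cost \eqref{eq:cost}. A standard least-squares perturbation argument therefore applies. Let $J$ and $\widetilde J$ be the costs of the two systems, for a fixed $v\in\RR^k$.

\begin{prop}[LQR error bound]\label{prop:lqr}
Under the assumptions of Theorem \ref{theo:main}, $J$ and $\widetilde J$ have unique minimizers $u_*$ and $\widetilde u_*$ in $L^2_{\ad}(\Omega_\infty,\RR^m)$. With $J_*:=J(u_*)$ and $\widetilde J_*:=\widetilde J(\widetilde u_*)$,
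\begin{gather}
\big|J_*^{1/2}-\widetilde J_*^{1/2}\big|\le\sigma|v|+\delta\widetilde J_*^{1/2},\label{eq:lqr1}\\
\|\widetilde u_*-u_*\|_{L^2(\Omega_\infty)}^2\le J(\widetilde u_*)-J_*\le\big(\sigma|v|+\sqrt2\,\delta\widetilde J_*^{1/2}\big)^2.\label{eq:lqr2}
\end{gather}
\end{prop}

\begin{rem}
The right-hand sides involve only $\sigma$, $\delta$, $|v|$ and the reduced optimal cost. They can be evaluated without solving the control problem for the full system.
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:lqr}]
Write the output of the first system as $Y(u)=Y(0)+\LL u$, and similarly for the second. The operators $\LL$ and $\widetilde\LL$ are bounded by \eqref{eq:conv}. Both costs are thus continuous, strongly convex quadratic functionals and have unique minimizers.

By the triangle inequality and Theorem \ref{theo:main},
\[
|J(u)^{1/2}-\widetilde J(u)^{1/2}|\le\sigma|v|+\delta\|u\|.
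\]
If $J_*\ge\widetilde J_*$, we use this with $u=\widetilde u_*$, and otherwise with $u=u_*$. In both cases $\|u\|^2\le\widetilde J_*$, and \eqref{eq:lqr1} follows.

Let $\Lambda:=I+\LL^*\LL$. The optimality condition $u_*+\LL^*Y(u_*)=0$ implies
\[
\|u-u_*\|^2\le\|\Lambda^{1/2}(u-u_*)\|^2=J(u)-J_*=\big\|\Lambda^{-1/2}\big(u+\LL^*Y(u)\big)\big\|^2.
\]
For $u=\widetilde u_*$, the optimality condition of the second system gives
\[
u+\LL^*Y(u)=\LL^*\big(Y(u)-\widetilde Y(u)\big)+(\LL-\widetilde\LL)^*\widetilde Y(u).
\]
Both $\Lambda^{-1/2}\LL^*$ and $\Lambda^{-1/2}$ are contractions, so
\[
\big(J(\widetilde u_*)-J_*\big)^{1/2}\le\sigma|v|+\delta\big(\|\widetilde u_*\|+\|\widetilde Y(\widetilde u_*)\|\big)\le\sigma|v|+\sqrt2\,\delta\widetilde J_*^{1/2}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

In all examples the initial states are zero, and we study the gain $\|\Delta(\LL)\|$ from $L^2_{\ad}(\Omega_\infty)$ to $L^2(\Omega_\infty)$.

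\subsection{Optimality of the logarithm}
The worst-case gain for prescribed bounds on $\sigma$ and $\kappa$ is determined by Theorem \ref{theo:main} up to the factor $5\pi/3$.

\begin{prop}
Let $0<\sigma_0\le\kappa_0$. The supremum of $\|\Delta(\LL)\|$ over all pairs of systems satisfying Assumption \ref{ass:stab}, $\|\Delta(H)\|\le\sigma_0$ and $\kappa\le\kappa_0$ lies between
\[
\frac3\pi\,\sigma_0\Big(1+\log\frac{\kappa_0}{\sigma_0}\Big)\qquad\text{and}\qquad5\,\sigma_0\Big(1+\log\frac{\kappa_0}{\sigma_0}\Big).
\]
\end{prop}

\begin{proof}
The upper bound follows from Theorem \ref{theo:main} by monotonicity. For the lower bound we truncate Carleman's kernel $1/(t+s)$. Let $\lambda:=(e\kappa_0/\sigma_0)^3$, $X:=L^2(1,\lambda)$, $N_i:=0$ and
\[
(Ax)(a):=-ax(a),\qquad(Bu)(a):=u,\qquad Cx:=\frac{\sigma_0}\pi\int_1^\lambda x(a)\,\mathrm da.
\]
We compare this with a stable system whose output operator is zero. Then
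\[
h(t)=\frac{\sigma_0}\pi\int_1^\lambda e^{-at}\,\mathrm da\le\frac{\sigma_0}{\pi t},
\]
and Hilbert's integral inequality gives $\|\Delta(H)\|\le\sigma_0$. Furthermore,
\[
\int_0^\infty h^2\le\frac{\sigma_0^2}{\pi^2}\int_0^\lambda\!\!\int_0^\lambda\frac{\mathrm da\,\mathrm db}{a+b}=\frac{\sigma_0^2}{\pi^2}\,2\lambda\log2,\qquad\int_0^\infty th(t)\,\mathrm dt\le\frac{\sigma_0}\pi.
\]
Since $2e^3\log2<\pi^3$, we get $\kappa\le\kappa_0$. The gain is at least the value of the transfer function at zero, which is $\int_0^\infty h=\pi^{-1}\sigma_0\log\lambda$.
\end{proof}

\subsection{Stochastic transport on the circle}
Let $M$ be a standard Wiener process, $X=L^2(\RR/2\pi\mathbb Z)$ and $p>1$. With $b(x):=\sum_{j\ge1}j^{-p/2}\cos(jx)$, consider
\[
\mathrm dZ_t=(\partial_xZ_t-Z_t+bu_t)\,\mathrm dt+Z_t\,\mathrm dM_t,\qquad Cz=\pi^{-1}\langle b,z\rangle.
\]
The reduced system is the Galerkin projection onto trigonometric polynomials of degree at most $r$.

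\begin{prop}
As $r\to\infty$, with constants that depend only on $p$,
\[
\|\Delta(H)\|_{\TC}\asymp r^{1-p},\qquad\|\Delta(H)\|\asymp r^{-p},\qquad\delta\asymp\|\Delta(\LL)\|\asymp r^{-p}\log r.
\]
\end{prop}

\begin{proof}
Let $\mathcal E_t:=e^{M_t-t}$, so that $\E\,\mathcal E_t^2=1$. The flow is
\[
\Phi_{t,s}z=\mathcal E_t\mathcal E_s^{-1}e^{-(t-s)/2}z(\cdot+t-s).
\]
Both systems satisfy Assumption \ref{ass:stab} with $\gamma=c=1$, and $\kappa$ is bounded uniformly in $r$ by \eqref{eq:kappa1}. Moreover,
\[
\Delta(C\Phi_tB)=\mathcal E_te^{-t/2}g(t),\qquad g(t):=\sum_{j>r}j^{-p}\cos(jt).
\]

The factor $\mathcal E_t$ drops out of the Gramians. Hence $\Delta(H)$ has the same singular values as the operator on $L^2(0,\infty)$ with kernel $e^{-(t+s)/2}g(t+s)$. This operator equals $U^*\Gamma U$, where $\Gamma$ has kernel $g(t+s)$ on $L^2(0,2\pi)$ and
\[
(Uf)(s):=\sum_{l\ge0}e^{-(s+2\pi l)/2}f(s+2\pi l).
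\]
Now $UU^*$ is multiplication by $e^{-s}/(1-e^{-2\pi})$, which is bounded above and below. The singular values of $\Delta(H)$ are therefore comparable to those of $\Gamma$. These are the numbers $\pi j^{-p}$ with $j>r$, each taken twice. This proves the first two claims, and Theorem \ref{theo:main} gives $\|\Delta(\LL)\|\le\delta=\mathcal O(r^{-p}\log r)$.

For the lower bound take $u_t=\mathcal E_t\bar u_t$ with deterministic $\bar u$. The output error is $\mathcal E_t$ times the convolution of $\bar u$ with $e^{-t/2}g(t)$. So $\|\Delta(\LL)\|$ is at least the modulus of the Fourier transform of this kernel at frequency $r$. Its imaginary part is
\[
\frac12\sum_{|j|>r}|j|^{-p}\frac{j-r}{1/4+(j-r)^2}.
\]
The terms with $r<j\le2r$ contribute at least $\frac25(2r)^{-p}\log r$. Those with $j>2r$ are positive, and those with $j<-r$ sum to $\mathcal O(r^{-p})$.
\end{proof}

Theorem \ref{theo:main} thus gives the exact order of the error, whereas the trace norm is too large by a factor of order $r/\log r$.

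\subsection{Noise on a binary tree}\label{sec:tree}
Our last example exhibits an effect that does not occur without noise. Let $n\ge2$, let $X$ be the orthogonal sum of the spaces $X_j:=(\RR^2)^{\otimes j}$ for $0\le j<n$, and let $\Pi_j$ be the projection onto $X_j$. Inputs and outputs take values in $X$, and $M$ is a standard Wiener process in $\RR^2$. We set
\[
A:=-I,\qquad B:=I+(\sqrt2-1)\Pi_0,\qquad C:=\sqrt2\,\Pi_{n-1}.
\]
For $i=1,2$, let $N_ix:=x\otimes e_i$ if $x\in X_j$ with $j<n-1$, and let $N_i:=0$ on $X_{n-1}$.

\begin{prop}
This system satisfies Assumption \ref{ass:stab} with $\gamma=2$ and $c=1/n$. Its Gramians are $\mathscr O=\mathscr P=I$, and $\|\LL\|\ge\sqrt{n/2}$.
\end{prop}

\begin{proof}
The matrix $V:=\sum_j2^{-j/n}\Pi_j$ satisfies $\frac12I\le V\le I$ and
\[
A^*V+VA+\sum_iN_i^*VN_i\le-2(1-2^{-1/n})V\le-V/n.
\]
Stability follows from It\^o's formula. Since $\sum_iN_i^*N_i=2(I-\Pi_{n-1})$ and $\sum_iN_iN_i^*=I-\Pi_0$, the identity solves both equations in \eqref{eq:lyap}.

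We use the feedback control
\[
\Pi_0u_t:=e^{-t},\qquad\Pi_ju_t:=\frac2{j+2}\,\Pi_jZ_t\quad(j\ge1),
\]
and write $m_j:=\|\Pi_jZ\|^2_{L^2(\Omega_\infty)}$. Then $\Pi_0Z_t=\sqrt2\,te^{-t}$, so $m_0=1/2$. For $j\ge1$, It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\E\|\Pi_jZ_t\|^2=-\frac{2j}{j+2}\,\E\|\Pi_jZ_t\|^2+2\,\E\|\Pi_{j-1}Z_t\|^2.
\]
Hence $m_j=\frac{j+2}jm_{j-1}$, that is, $m_j=(j+1)(j+2)/4$. We conclude that
\[
\|u\|_{L^2(\Omega_\infty)}^2=\frac12+\sum_{j=1}^{n-1}\frac{j+1}{j+2}\le n,\qquad
\|CZ\|_{L^2(\Omega_\infty)}^2=2m_{n-1}=\frac{n(n+1)}2.\qedhere
\]
\end{proof}

In particular, the gain of a stochastic system is not bounded by a fixed multiple of the sum of its distinct Hankel singular values. The example also shows that $\|B\|_{\HS}$ cannot be replaced by $\|B\|$ when \eqref{eq:kappa1} is inserted into \eqref{eq:delta}, as this would bound the gain by $\mathcal O(\log n)$. The dyadic argument of the introduction would give the same false conclusion. A comparable dependence on the dimension is known for the matrix Carleson embedding theorem \cite{NPTV}.

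\end{document}
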